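# Lifetimes of bumps near a saddle-node in stochastic neural fields: A limit theorem and a noise-induced threshold shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the extinction of a nearly critical bump in a neural field on a ring, with a Heaviside firing rate, a smooth lateral inhibitory kernel, weak additive noise, and a threshold close to the saddle-node value. We prove that the rescaled bump width converges to the solution of a quadratic amplitude equation, and that the rescaled time of complete extinction converges to the blow-up time of that equation. The noise has amplitude $\sigma$ and a covariance that is Lipschitz at the origin. The covariance is either fixed, or has positive integral and a finite range $\ell$ that shrinks at most polynomially fast. In the second case we require $\ell$ and $\sigma$ to be separated by more than logarithmic factors. When $\ell\ll\sigma$, the edges of the bump average the noise. The diffusion coefficient is then an explicit multiple of $\sigma\ell$ rather than $\sigma^2$, and the saddle-node is lowered by an explicit multiple of $\sigma^2$.

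## 1. Introduction

Neural fields describe the activity of cortical tissue through integrodifferential equations, and their localized stationary solutions, or bumps, are a standard model of spatial working memory [1, 4]. Weak noise makes a stable bump wander [13]. There is now a rigorous theory of such motion for fronts and bumps [11, 15, 17], as well as results on well-posedness and large deviations [7, 16]. The theory of wandering assumes a smooth firing rate and a pattern whose only neutral modes come from symmetries.

Both assumptions fail for a Heaviside firing rate at the saddle-node where the stable and unstable bumps merge. Kilpatrick [12] treated this case by a formal expansion. He obtained a quadratic amplitude equation for the bump width and used it to estimate the time spent in the bottleneck near the critical bump. He considered one scaling of the noise, left stronger noise open, and anticipated that noise would shift the bifurcation. For one-dimensional diffusions, the passage time through a noisy saddle-node is well understood [9, 19]. We know of no proof that the neural field reduces to such a diffusion. Here we prove a reduction, follow the bump until all activity has ceased, and identify a regime in which the formal projection gives the wrong equation.

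We consider, on the ring $\Omega=\mathbb R/(2x_\infty\mathbb Z)$,

$$
du=\big[-u+w*H(u-\theta)\big]\,dt+\sigma\,d\mathcal W,\qquad \sigma>0, \tag{1.1}
$$

where $H=\mathbf 1_{[0,\infty)}$. The kernel $w\in C^3(\Omega)$ is even, and there is $x_0\in(0,x_\infty)$ such that (i) $w$ is strictly decreasing on $[0,x_0]$; (ii) $w(x_0)=0>w'(x_0)$; and (iii) $w\le0$ on $[x_0,x_\infty]$. The cosine kernel is an example. Put

$$
W(x)=\int_0^xw,\quad \theta_c=W(x_0),\quad a_c=\frac{x_0}2,\quad w_0=w(0),\quad k=|w'(x_0)|,\quad \kappa=\frac{2k}{w_0^2}.
$$

Amari's saddle-node [1] occurs at $\theta=\theta_c$, with critical bump $U_c=w*\mathbf 1_{[-a_c,a_c]}$. Given a small parameter $\varepsilon$ and a fixed $A_0\in\mathbb R$, we start from

$$
u(\cdot,0)=w*\mathbf 1_{[-a_0,a_0]},\qquad a_0=a_c+\varepsilon A_0/w_0. \tag{1.2}
$$

The Wiener process $\mathcal W$ has covariance $C(x-x')\min(t,t')$, with $C(0)=1$. Write $\Lambda=\log(1/\varepsilon)$, and call a quantity *negligible* if it is $O(\Lambda^{-n})$ for every $n$. Fix a covariance function $c$ on $\mathbb R$ that vanishes outside $[-1,1]$ and satisfies $c(0)=1$, $1-c(x)=O(|x|)$ and $\int c>0$, for instance $c(x)=(1-|x|)_+$. We treat three cases.

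- **(F)** *Fixed covariance.* $C$ does not depend on $\varepsilon$, and $1-C(x)=O(|x|)$. We set $\ell=1$.
- **(L)** *Long correlations.* $C(x)=c(x/\ell)$ for $|x|\le x_\infty$, where $\ell\to0$ and $\sigma/\ell$ is negligible.
- **(S)** *Short correlations.* $C(x)=c(x/\ell)$ for $|x|\le x_\infty$, where $\ell/\sigma$ is negligible.

We assume that $\ell$ is bounded below by a power of $\varepsilon$. With $\gamma^2=\sigma\min(\sigma,\ell)$, we also assume that the limits

$$
\frac{\theta-\theta_c}{\varepsilon^2}\to\mu,\qquad \frac\sigma\varepsilon\to\nu,\qquad \frac{\gamma^2}{\varepsilon^3}\to D_0 \tag{1.3}
$$

exist and are finite. Condition (1.3) does not tie the noise to the threshold, since it holds along subsequences if one takes $\varepsilon=\max(|\theta-\theta_c|^{1/2},\sigma,\gamma^{2/3})$.

Under these assumptions, Theorem 3.6 shows that the bump width is governed on the slow scale $\tau=\varepsilon t$ by

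$$
dA=-(m+\kappa A^2)\,d\tau+\sqrt D\,dB,\qquad A(0)=A_0,\qquad m=\mu+\frac{\kappa\nu^2}4,\qquad D=\Gamma D_0. \tag{1.4}
$$

Here $B$ is a standard Brownian motion, $\Gamma=(1+C(x_0))/2$ in case (F), $\Gamma=1/2$ in case (L), and

$$
\Gamma=\frac{w_0}{\sqrt{2\pi}}\int_{-1}^1\int_0^\infty\Big(1-\sqrt{1-e^{-t}c(x)}\Big)\,dt\,dx\qquad\text{in case (S).} \tag{1.5}
$$

The last constant is positive because $1-\sqrt{1-r}\ge r/2$. The theorem also shows that $\varepsilon$ times the extinction time converges in law to the time at which $A$ reaches $-\infty$. Section 2 contains the pathwise part of the proof, and section 3 the probabilistic part.

## 2. Bumps under small bounded forcing

All statements are for sufficiently small $\varepsilon$. The constants $K$ and $c_i$ are positive and independent of $\varepsilon$, and $K$ may change from line to line. We write $X\lesssim Y$ for $|X|\le KY$, and $X\preceq Y$ for $|X|\le\Lambda^KY$. The letter $\rho$ denotes a deterministic negligible quantity, which may also change from line to line. A quantity is $O(\varepsilon^\infty)$ if it is smaller than every power of $\varepsilon$, and a probability is *overwhelming* if it is $1-O(\varepsilon^\infty)$. By (1.3), $\sigma\lesssim\varepsilon$ and $\gamma\lesssim\varepsilon^{3/2}$.

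A solution of (1.1) is a continuous process that satisfies the integrated equation and is adapted to a filtration $(\mathcal F_t)$ for which $\mathcal W$ is a Wiener process. Put

$$
Z(x,t)=\int_0^te^{-(t-s)}d\mathcal W(x,s),\qquad v=u-\sigma Z,\qquad h=H(u-\theta).
$$

Then $\partial_tv=-v+w*h$, so

$$
v=w*\bar h,\qquad \bar h(t)=e^{-t}\mathbf 1_{[-a_0,a_0]}+\int_0^te^{-(t-s)}h(s)\,ds. \tag{2.1}
$$

In particular, $v$ is uniformly bounded in $C^3(\Omega)$.

Solutions exist by the usual compactness argument. If $H$ is replaced by steep sigmoids, the corresponding $v$ are uniformly Lipschitz in $(x,t)$, so the pairs $(v,\mathcal W)$ are tight. In any limit, $u(x,\cdot)$ is a semimartingale with quadratic variation $\sigma^2t$. It therefore spends zero time at $\theta$, and dominated convergence gives (1.1). Our results hold for every solution, so we do not need uniqueness. We work on the path space of $(u,\mathcal W)$.

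Fix $N\ge2$. Let $\mathcal G$ be the event that, for all $x,x'$ and all $t,t'\le\varepsilon^{-N}$,

$$
|Z(x,t)|\le\Lambda,\qquad |Z(x,t)-Z(x',t')|\le\Lambda\big(|x-x'|/\ell+|t-t'|\big)^{2/5}. \tag{2.2}
$$

The increments of $Z$ have variance $O(|x-x'|/\ell+|t-t'|)$. By Kolmogorov's criterion and Gaussian concentration, the supremum and the Hölder constant of $Z$ on a box of size $2\ell\times2$ have uniformly Gaussian tails. A union bound over polynomially many boxes shows that $\mathcal G$ has overwhelming probability. The rest of this section is deterministic on $\mathcal G$.

### 2.1. The critical bump

Lateral inhibition destroys the comparison principle. The following bound takes its place.

**Lemma 2.1.** *Let $S$ be a measurable subset of an open arc $I$ of length $s\le x_0$. Then $w*\mathbf 1_S\le W(s)$ outside $I$. Moreover, $U_c>\theta_c$ on $(-a_c,a_c)$, $U_c<\theta_c$ outside $[-a_c,a_c]$, $U_c'(\pm a_c)=\mp w_0$, and $U_c''(\pm a_c)=-k$.*

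*Proof.* Let $x\notin I$. The points of $I$ at distance less than $x_0$ from $x$ form at most two intervals. If there is at most one, the bound follows from (i) and (iii).

If there are two, their distances from $x$ fill $(x_0-s_1,x_0)$ and $(x_0-s_2,x_0)$, with $s_1+s_2<s$. Replacing the second range by $(x_0-s_1-s_2,x_0-s_1)$ increases the integral of $w$ and returns us to the first case. In both cases the bound is strict when $s>0$ and $x\notin\bar I$. This gives $U_c<\theta_c$ outside $[-a_c,a_c]$.

The remaining claims follow from $U_c(x)=W(a_c+x)+W(a_c-x)$, the strict concavity of $W$ on $[0,x_0]$, and $w'(0)=0$. ∎

### 2.2. Edges of a nearly critical bump

The field $u$ may cross the threshold infinitely often. We therefore apply the interface method [1, 5] to the smooth field $v$. We denote its threshold crossings by $r_-<r_+$, and set

$$
y=w_0\Big(\frac{r_+-r_-}2-a_c\Big),\quad \delta=\sqrt{\varepsilon^2+y^2},\quad y_*=\varepsilon^{1/2}\Lambda,\quad R=\sigma\Lambda^2,\quad e_0=\varepsilon^{1/3}\sigma^2.
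$$

**Lemma 2.2.** *On $\mathcal G$, for $t\le\varepsilon^{-N}$ and until $|y|$ first reaches $2y_*$, there are exactly two crossings, and the following hold.*

(a) *$|v(x)-\theta|\ge c_1\operatorname{dist}(x,\{r_-,r_+\})$, and $h=\mathbf 1_{[r_-,r_+]}$ except within $O(\sigma\Lambda)$ of $r_\pm$.*

(b) *$y(0)=\varepsilon A_0+O(\varepsilon^2)$ and $|\dot r_\pm|\lesssim\varepsilon\Lambda^2$.*

(c) *The slopes $p_\pm=|\partial_xv(r_\pm)|$ satisfy $p_\pm=w_0+O(\Lambda^2\delta)$, and*

$$
\Big|v(r_\pm\pm s)-\theta+p_\pm s+\tfrac k2s^2\Big|\le e_0\qquad\text{for }|s|\le2R.
$$

*Proof.* By Lemma 2.1, there is $c_1>0$ with the following property when $\theta$ is near $\theta_c$. A function within $c_1$ in $C^1$ of a translate of $U_c$ crosses $\theta$ exactly twice, exceeds $\theta$ only between the crossings, and satisfies the first bound in (a).

This closeness holds at $t=0$. Since $u(\pm a_0,0)=W(2a_0)=\theta+O(\varepsilon^2)$, we have $r_\pm(0)=\pm a_0+O(\varepsilon^2)$.

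Consider an initial time interval on which the closeness holds and $|y|\le2y_*$. There (a) follows from $|Z|\le\Lambda$. Differentiating $v(r_\pm(t),t)=\theta$ gives, for almost every $t$,

$$
\pm p_\pm\dot r_\pm=(w*h)(r_\pm)-\theta. \tag{2.3}
$$

The right side is $W(r_+-r_-)-\theta+O(\sigma\Lambda)=O(\varepsilon\Lambda^2)$, which gives (b).

Hence $\|h(s)-\mathbf 1_{[r_-(t),r_+(t)]}\|_{L^1}\lesssim\varepsilon\Lambda^2(1+t-s)$ for $s\le t$, and the initial term in (2.1) is bounded in the same way. It follows that $\|\bar h-\mathbf 1_{[r_-,r_+]}\|_{L^1}\lesssim\varepsilon\Lambda^2$. Thus $v$ is within $O(\Lambda^2\delta)$ in $C^3$ of the translate of $U_c$ centered at $(r_++r_-)/2$. This distance is $o(1)$, so the closeness cannot fail first.

We also obtain $p_\pm=w_0+O(\Lambda^2\delta)$ and $\partial_x^2v(r_\pm)=-k+O(\Lambda^2\delta)$. The Taylor remainder in (c) is $O(\Lambda^2\delta R^2+R^3)\preceq\varepsilon^{1/2}\sigma^2$. ∎

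### 2.3. Collapse beyond the bottleneck

Let $t_*$ be the first time at which $|y|=y_*$. A bump that has narrowed this much dies in a time $o(1/\varepsilon)$.

**Lemma 2.3.** *On $\mathcal G$, suppose that $t_*\le\Lambda^2/\varepsilon$ and $y(t_*)=-y_*$. Then $u<\theta$ on all of $\Omega$ for $t_*+K\varepsilon^{-1/2}\le t\le\varepsilon^{-N}$.*

*Proof.* Put $\theta'=\theta-2\sigma\Lambda$ and $g_0=y_*/w_0$. Suppose that at some time $v\le\theta'$ outside an open arc $I$, possibly empty, of length $x_0-g$ with $g\ge g_0$. By Lemma 2.2(a), this is true at $t_*$ with $g=g_0$.

Conditions (i) and (ii) give $W(x_0-g)\le\theta_c-2c_2g^2$. Since $|\theta_c-\theta'|\lesssim\varepsilon\Lambda=o(g_0^2)$, we have $W(x_0-g)\le\theta'-c_2g^2$. As long as $v<\theta-\sigma\Lambda$ on the compact set $\Omega\setminus I$, the function $h$ vanishes there, and Lemma 2.1 gives

$$
\partial_tv\le-v+\theta'-c_2g^2\qquad\text{on }\Omega\setminus I.
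$$

The bound $v\le\theta'$ therefore persists on $\Omega\setminus I$. One unit of time later it has improved to $v\le\theta'-c_2g^2/2$.

Since $v$ is uniformly Lipschitz in $x$, we may then shorten $I$, replacing $g$ by $\min(g+c_3g^2,x_0)$. Each step before the last lowers $1/g$ by at least a fixed amount. After $O(1/g_0)$ steps, $I$ is empty. ∎

## 3. Stochastic dynamics in the bottleneck

Noise blurs each edge over a layer of width about $\sigma$. In cases (F) and (L), the noise is almost constant across this layer. In case (S), the layer contains about $\sigma/\ell$ independent pieces of length $\ell$. In all cases the edge velocity fluctuates on the scale $\gamma$. This can be as large as $\varepsilon^{3/2}$, while the drift we seek is of order $\varepsilon^2$. The main task is to show that the fluctuations, sampled along the edge that they themselves move, have mean $o(\varepsilon^2)$ in the bottleneck.

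### 3.1. Interface equations

For $j=0,1$, define the moments of the blurred layers by

$$
q_j^\pm=\int_{-R}^Rs^j\big[h(r_\pm\pm s)-H(-s)\big]\,ds.
$$

Let $\varsigma_t^2=(1-e^{-2t})/2$ be the variance of $Z(x,t)$, and put

$$
\xi_\pm=q_0^\pm+\frac{k\sigma^2\varsigma_t^2}{2w_0^3},\qquad \xi=\frac{w_0}2(\xi_++\xi_-).
$$

In case (S) we need the means of such integrals for a frozen profile. Let

$$
\varphi(s)=e-p(s-s_0)-\tfrac k2(s-s_0)^2,\qquad |e|\le\sigma,\quad |p-w_0|\le\varepsilon^{2/5},\quad |s_0|\le R/2.
$$

For $|z|\le\Lambda$, the function $\varphi+\sigma z$ changes sign once in $[-R,R]$, at the point

$$
s_0+\frac{e+\sigma z}p-\frac{k(e+\sigma z)^2}{2p^3}+O(|e+\sigma z|^3).
$$

Let $Y(s)$ be a centered Gaussian process with constant variance $\varsigma^2\le1/2$. The expectations below involve only its one-point law, so we may compute them as if $Y$ were constant in $s$. We find

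$$
\mathbb E\int_{-R}^R\big[H(\varphi+\sigma Y)-H(-s)\big]ds=s_0-\frac{k\sigma^2\varsigma^2}{2w_0^3}+O(|e|+e_0), \tag{3.1}
$$

$$
\mathbb E\int_{-R}^Rs\big[H(\varphi+\sigma Y)-H(-s)\big]ds=\frac{\sigma^2\varsigma^2}{2w_0^2}+O(|e|+e_0)\qquad\text{if }s_0=0. \tag{3.2}
$$

By monotonicity, (3.1) remains true if $e$ is replaced by a function of $s$ bounded by $|e|$.

Now take $Y(s)=Z(r\pm s,t)$, and cut $[-R,R]$ into intervals of length $\ell$. Alternate intervals contribute independently. By Hoeffding's inequality, the integral with weight $s^j$ is within $\Lambda R^j\sqrt{R\ell}=\Lambda^2\gamma R^j$ of its mean with overwhelming probability. In case (S) we add these bounds to the definition of $\mathcal G$. We do so for $s_0=0$, $e=\pm2e_0$, and all $(r,p,t)$ in a grid whose mesh is a sufficiently high power of $\varepsilon$. The probability of $\mathcal G$ remains overwhelming.

We call the bump *regular* at time $t\le\varepsilon^{-N}$ if the inequalities defining $\mathcal G$ hold up to time $t$ and $|y|$ has not reached $2y_*$. This event belongs to $\mathcal F_t$, and the conclusions of Lemma 2.2 hold on it up to time $t$. At all other times we set $\xi_\pm=0$.

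**Lemma 3.1.** *While the bump is regular, $|\xi_\pm|\lesssim\Lambda^2\gamma+e_0$ and*

$$
\pm\dot r_\pm=\xi_\pm-\frac1{w_0}\Big[\theta-\theta_c+\kappa y^2+\frac\kappa2\sigma^2\varsigma_t^2\Big]+O(\varepsilon^{1/3}\delta^2). \tag{3.3}
$$

*Proof.* We first claim that

$$
|\xi_\pm|\lesssim\Lambda^2\gamma+e_0,\qquad \Big|q_1^\pm-\frac{\sigma^2\varsigma_t^2}{2w_0^2}\Big|\lesssim\Lambda^2\gamma R+e_0. \tag{3.4}
$$

In cases (F) and (L) we have $\gamma=\sigma$, and (3.4) follows from Lemma 2.2(a).

In case (S), move $(r_\pm,p_\pm,t)$ to a neighboring grid point with an earlier time. By (2.2) and Lemma 2.2(c), $h(r_\pm\pm s)$ lies between the functions $H(\varphi+\sigma Y)$ with $e=-2e_0$ and $e=2e_0$. This bounds $q_0^\pm$ on both sides. The moment $q_1^\pm$ differs from its grid version by at most $R$ times the gap between these two bounds. Thus (3.4) follows from (3.1) and (3.2).

Taylor expansion of $w$ in the two layers gives

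$$
(w*h)(r_\pm)=W(r_+-r_-)+w_0q_0^\pm+w(r_+-r_-)q_0^\mp+w'(r_+-r_-)q_1^\mp+O(R^3).
$$

Since $r_+-r_-=x_0+2y/w_0$, we have

$$
W(r_+-r_-)=\theta_c-\kappa y^2+O(|y|^3),\quad w(r_+-r_-)=O(|y|),\quad w'(r_+-r_-)=-k+O(|y|).
$$

The terms $w_0(q_0^\pm-\xi_\pm)$ and $-kq_1^\mp$ each contribute $-k\sigma^2\varsigma_t^2/(2w_0^2)$, for a total of $-\kappa\sigma^2\varsigma_t^2/2$.

Insert this into (2.3) and divide by $p_\pm=w_0+O(\Lambda^2\delta)$. Apart from $e_0\lesssim\varepsilon^{7/3}$, the errors are $\preceq\delta^3+\delta\gamma\preceq\varepsilon^{1/2}\delta^2$. ∎

In particular, $|\dot y|\preceq\varepsilon^{1/2}\delta$. So $\delta$ changes by a factor $1+o(1)$ over any regular time interval whose length is a fixed power of $\Lambda$.

### 3.2. Averaging along a moving edge

We need two auxiliary estimates. The first controls how the blurred layer depends on the profile. For a Gaussian process $Y$ and a function $g$ on $[-R,R]$, put

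$$
G(g)=\int_{-R}^R\big[H(g(s)-w_0s+\sigma Y(s))-H(-s)\big]\,ds,\qquad \tilde G(g)=G(g)-\mathbb EG(g).
$$

The expectation is always taken with $g$ frozen. By symmetry, $\mathbb EG(0)=0$. For $0<\eta\le1$ and $n\ge1$, let $\mathcal Q(\eta,n)$ consist of the functions that are uniformly within $\eta\sigma/n$ of a quadratic polynomial bounded by $\eta\sigma$ on $[-R,R]$.

**Lemma 3.2.** *In case (S), let $Y$ be centered, with covariance equal to $c((s-s')/\ell)-\chi^2$ times a constant in $[1/4,1/2]$, where $0\le\chi^2\le\ell/\sigma$. There is a measurable function $\mathcal E$ of $Y$ such that $|\tilde G(g)-G(0)|\le\mathcal E$ for all $g\in\mathcal Q(\eta,n)$, and*

$$
\|\mathcal E\|_2\preceq n^{3/2}\eta^{3/4}\gamma+\eta\sigma/n.
$$

*Proof.* Fix $g$ with $|g|\lesssim\eta\sigma$. Then $G(g)-G(0)=\int\phi_s(Y(s))\,ds$, where $|\phi_s|\le1$ and $\phi_s$ is supported in an interval of length $O(\eta)$.

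We have $1-c(x)^2\gtrsim x^2$ on $[-1,1]$. Near zero this follows from Fatou's lemma for the spectral measure. Elsewhere, $|c(x)|=1$ would force $|c|$ to be periodic. Hence, for $|s-s'|<\ell$, the pair $(Y(s),Y(s'))$ has density $O(\ell/|s-s'|)$, and

$$
\big|\operatorname{Cov}\big(\phi_s(Y(s)),\phi_{s'}(Y(s'))\big)\big|\lesssim\min\Big(\eta,\frac{\eta^2\ell}{|s-s'|}\Big)\le\eta^{3/2}\Big(\frac\ell{|s-s'|}\Big)^{1/2}.
$$

For $|s-s'|\ge\ell$, the joint density differs uniformly by $O(\chi^2)$ from the product density, so the covariance is $O(\chi^2\eta^2)$. Integrating gives

$$
\|\tilde G(g)-G(0)\|_2^2\lesssim R\ell\eta^{3/2}+R^2\chi^2\eta^2\preceq\gamma^2\eta^{3/2}. \tag{3.5}
$$

The set $\mathcal Q(\eta,n)$ is covered by $O(n^3)$ brackets $g^-\le g\le g^+$ of width $O(\eta\sigma/n)$. The functional $G$ is monotone, and $\mathbb E[G(g^+)-G(g^-)]\lesssim R\eta/n$. Take $\mathcal E$ to be $KR\eta/n$ plus the maximum of $|\tilde G(g^\pm)-G(0)|$ over the brackets, and apply (3.5) to each term. ∎

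The second estimate concerns a Brownian particle in a random velocity field. The proof uses two established ideas. One is to view the environment from the particle, as in the theory of passive tracers [14]. The other is to remove a small force by Girsanov's theorem, as Lebowitz and Rost do [18]. Set

$$
T_0=\Lambda^2,\qquad M=\Lambda^6,\qquad T=\Lambda^{20}.
$$

Let $B$ be a standard Brownian motion. Let $\mathcal V(x,t)$ be an independent Wiener process that is continuous, periodic and stationary in $x$. Assume that the pair is a Wiener process for the underlying filtration. For $t\ge T_0$, let

$$
Z^\circ(x,t)=\int_{t-T_0}^te^{-(t-s)}d\mathcal V(x,s),\qquad b(x,t)=\Phi\big(Z^\circ(x+\cdot,t)\big),
$$

where $\Phi$ is measurable, $|\Phi|\le M$, and $\Phi(-z(-\,\cdot))=-\Phi(z)$. Assume also that

$$
\|b(x,t)-b(0,t)\|_2\le\rho\qquad\text{for }|x|\le\Lambda^{60}. \tag{3.6}
$$

Call $X_t=\int_0^t\alpha_s\,ds+B_t$ *admissible* if $\alpha$ is progressively measurable and $|\alpha|\le M$.

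**Lemma 3.3.** *Let $X$ be admissible.*

(a) *If $1\le t\le\Lambda^{51}$, and $0\le f(x)\le\varepsilon^{-K}$ is a random field measurable with respect to $\mathcal V$, then*

$$
\mathbb Ef(X_t)\preceq\sup_{|x|\le\Lambda^{60}}\mathbb Ef(x)+O(\varepsilon^\infty).
$$

(b) *If $T\le t\le\Lambda^{51}$, then*

$$
|\mathbb Eb(X_t,t)|\le\rho\Big(\mathbb E\int_{T_0}^t|\alpha_s-b(X_s,s)|^2ds\Big)^{1/2}+O(\varepsilon^\infty).
$$

*Proof.* (a) The process $B$ remains Brownian when the whole path of $\mathcal V$ is added to the filtration. Hence $\tilde B=\int\operatorname{sgn}(X-x)\,dB$ is a Brownian motion independent of $\mathcal V$. Tanaka's formula gives

$$
|X_t-x|\ge\sup_{0\le s\le M^{-2}}\big(\tilde B_t-\tilde B_{t-s}-Ms\big).
$$

The right side has the law of $M^{-1}\sup_{s\le1}(B_s-s)$, whose density is $O(M)$. So the conditional density of $X_t$ given $\mathcal V$ is $O(M)$. Since $|X_t|\le\Lambda^{60}$ with overwhelming probability, (a) follows.

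(b) By Girsanov's theorem there is a measure $\mathbb Q$ under which $dX=b(X,s)\,ds+dB^{\mathbb Q}$ on $[T_0,t]$, where $(B^{\mathbb Q},\mathcal V)$ is again a Wiener process with the original law. The relative entropy of $\mathbb P$ with respect to $\mathbb Q$ is

$$
\mathrm{Ent}=\frac12\mathbb E\int_{T_0}^t|\alpha_s-b(X_s,s)|^2ds.
$$

We first show that $\mathbb E_{\mathbb Q}b(X_t,t)=O(\varepsilon^\infty)$.

Let $\omega_s$ denote the increments of $\mathcal V(X_s+\cdot,\cdot)$ over $[s-T_0,s]$. Weak solutions with bounded drift are unique in law, again by Girsanov's theorem, and the future increments of $\mathcal V$ are stationary in $x$. Thus $\omega_s$ is a time-homogeneous Markov process under $\mathbb Q$. Denote its transition kernel by $P_s$.

This kernel commutes with the reflection $\omega\mapsto\check\omega$, where $\check\omega(x,\cdot)=-\omega(-x,\cdot)$. Also $b(X_s,s)=\phi(\omega_s)$ for a function $\phi$ with $\phi(\check\omega)=-\phi(\omega)$. Therefore

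$$
2P_s\phi(\omega)=P_s\phi(\omega)-P_s\phi(\check\omega). \tag{3.7}
$$

Start this process at time $0$ from any $\omega$, with $X_0=0$, and put $T_1=\Lambda^{18}$. After time $T_0$ the field $b$ no longer depends on $\omega$. Change the drift on $[T_0,T_1]$ from $b(X_s,s)$ to $b(0,s)$. By (a) and (3.6), this has negligible entropy cost. By Pinsker's inequality, it changes the law by $o(1)$ in total variation. After the change,

$$
X_{T_1}=X_{T_0}+\int_{T_0}^{T_1}b(0,s)\,ds+\mathcal N,
$$

where $\mathcal N$ is centered Gaussian with variance $T_1-T_0$ and is independent of $(X_{T_0},\mathcal V)$. Deleting the term $X_{T_0}$ changes the law of $(X_{T_1},\mathcal V)$ by at most $\mathbb E|X_{T_0}|/\sqrt{T_1-T_0}=O(1/\Lambda)$. The resulting law does not depend on $\omega$.

Since $\omega_{T_1}$ is a function of $(X_{T_1},\mathcal V)$, any two of the measures $P_{T_1}(\omega,\cdot)$ are within $1/2$ in total variation. Iterating this bound and using (3.7), we obtain $|P_{t-T_0}\phi|\lesssim M2^{-\Lambda^2}=O(\varepsilon^\infty)$, as claimed.

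It remains to return to $\mathbb P$. Put $F=b(X_t,t)-b(0,t)$. The variable $b(0,t)$ is centered under both measures, and $X$ is admissible under both. By (a) and (3.6), $\mathbb EF^2+\mathbb E_{\mathbb Q}F^2$ is negligible. The Cauchy–Schwarz inequality gives

$$
|\mathbb EF-\mathbb E_{\mathbb Q}F|^2\le2\big(\mathbb EF^2+\mathbb E_{\mathbb Q}F^2\big)\int\big(\sqrt{d\mathbb P}-\sqrt{d\mathbb Q}\big)^2.
$$

The last integral is at most $\mathrm{Ent}$. This proves (b). ∎

We now return to the neural field. When $\delta^2>\Lambda^3\gamma$, Lemma 3.1 already gives $\xi=o(\delta^2)$, so no averaging is needed. We call a deterministic time $t_0\le\Lambda^2/\varepsilon$ an *averaging time* on the event that the bump is regular at $t_0$ and

$$
|y(t_0)|\le y_*,\qquad \delta(t_0)^2\le\Lambda^3\gamma,\qquad \mathbb P(\mathcal G^c\mid\mathcal F_{t_0})\le\mathbb P(\mathcal G^c)^{1/2}.
$$

Define $\mathcal K(t)=\Gamma e^{-|t|}/2$ in cases (F) and (L), and

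$$
\mathcal K(t)=\frac{w_0}{2\sqrt{2\pi}}\int_{-1}^1\Big(1-\sqrt{1-e^{-|t|}c(x)}\Big)dx
$$

in case (S). In every case $\int_{\mathbb R}\mathcal K=\Gamma$.

**Lemma 3.4.** *If $t_0$ is an averaging time and $t,t'\in[t_0+T,t_0+\Lambda^{51}]$, then*

$$
\big|\mathbb E[\xi(t)\mid\mathcal F_{t_0}]\big|\le\rho\,\delta(t_0)^2,\qquad \big|\mathbb E[\xi(t)\xi(t')\mid\mathcal F_{t_0}]-\gamma^2\mathcal K(t-t')\big|\le\rho\gamma^2.
$$

*Proof.* We work conditionally on $\mathcal F_{t_0}$ and write $\delta_0=\delta(t_0)$ and $r_\pm^0=r_\pm(t_0)$. Since $\gamma\ge\varepsilon^2\Lambda^{-3}$, we have $e_0\le\rho\gamma$. For the same reason we may discard events of probability $O(\varepsilon^\infty)$, including $\mathcal G^c$; the variables being averaged are bounded or Gaussian. On $\mathcal G$, the bump stays regular until $t_0+\Lambda^{51}$, with

$$
\delta\le2\delta_0,\qquad |\xi_\pm|\lesssim\Lambda^2\gamma,\qquad |\dot r_\pm|\lesssim\Lambda^3\gamma. \tag{3.8}
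$$

*Step 1: the covariance.* Let $\tilde Z$ be the stationary Ornstein–Uhlenbeck field driven by $\mathcal W$ after $t_0$, started from an independent sample. For $t\ge t_0+T$ we have $\tilde Z-Z=O(\varepsilon^\infty)$ with overwhelming probability.

In cases (F) and (L), the bounds (2.2) and (3.8) and Lemma 2.2(c) give

$$
\xi_\pm(t)-\frac\sigma{w_0}\tilde Z(r_\pm^0,t)\preceq\sigma(\sigma/\ell)^{2/5}+\sigma\delta_0. \tag{3.9}
$$

The right side is at most $\rho\gamma$. Moreover, $C(r_+^0-r_-^0)$ equals $C(x_0)+O(\delta_0^{1/2})$ in case (F) and vanishes in case (L). This gives the second claim in these cases. In case (F), the right side of (3.9) is $O(\varepsilon^{1/10}\delta_0^2)$, which gives the first claim as well.

In case (S), take $Y=\tilde Z(r_+^0+\cdot,t)$ and $s_0=r_+(t)-r_+^0\preceq\gamma$. Then $q_0^+=G(g)-s_0$, where

$$
g(s)-w_0s=-p_+(s-s_0)-\tfrac k2(s-s_0)^2+O(e_0).
$$

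By (3.1), $\xi_+=\tilde G(g)+O(e_0)$. Since $\sigma\delta_0\lesssim\delta_0^2\preceq\gamma$, we have $g\in\mathcal Q(\eta,n)$ with

$$
\eta=\Lambda^K\gamma/\sigma=\Lambda^K\sqrt{\ell/\sigma},\qquad n=\min(\eta^{-1/4},\varepsilon^{-1/10}).
$$

Both $\eta$ and $1/n$ are negligible. Lemma 3.2 therefore gives $\|\xi_+-G(0)\|_2\le\rho\gamma$. The same holds at the left edge, and the two approximating processes are independent.

The covariance of $G(0)$ at times $t$ and $t'$ is a double integral in $s,s'$. Substituting $z=w_0s/\sigma$ and $s'=s+\ell x$, it becomes

$$
\frac{\sigma\ell}{w_0}\Big[\int_{-1}^1\int_{\mathbb R}\operatorname{Cov}\big(\mathbf 1_{Y_1\ge z},\mathbf 1_{Y_2\ge z}\big)\,dz\,dx+O(\ell/\sigma)\Big]+O(\varepsilon^\infty).
$$

Here $(Y_1,Y_2)$ is centered Gaussian, with variances $1/2$ and correlation $\varrho=e^{-|t-t'|}c(x)$. The term $O(\ell/\sigma)$ accounts for the offset $w_0\ell x/\sigma$ between the two levels. The inner integral is $\mathbb E\min(Y_1,Y_2)$ minus its value for independent variables, namely $(1-\sqrt{1-\varrho})/\sqrt{2\pi}$. Multiplying by $w_0^2/2$ gives the second claim.

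*Step 2: a Brownian component of the edge.* It remains to bound the mean in cases (L) and (S). We treat the right edge, the left being its mirror image. Translate so that $t_0=0$ and $r_+^0=0$.

Put $\Pi=4\ell$ in case (L), and $\Pi=\sigma\Lambda^3$ in case (S). The periodic covariance $\sum_jc((x+j\Pi)/\ell)$ agrees with $C$ on $|x|\le\Pi/2$. By Gaussian regression, using an additional independent Wiener process, we can extend $\mathcal W$ from the window $|x|\le\Pi/4$ to a periodic Wiener process with this covariance. Separating its spatial mean gives, on the window,

$$
d\mathcal W=\chi\,dB+d\mathcal V,\qquad \chi^2=\frac\ell\Pi\int c\le\frac12,
$$

with $B$ and $\mathcal V$ as in Lemma 3.3. Put

$$
\gamma_1=\frac{\sigma\chi}{w_0},\qquad \zeta_t=\gamma_1\int_0^te^{-(t-s)}dB_s,\qquad \hat r=r_++\zeta.
$$

Then $\Lambda^{-3/2}\gamma\lesssim\gamma_1\lesssim\gamma$. With overwhelming probability, $|\zeta|\le\Lambda\gamma_1$ and $Z^\circ$ satisfies (2.2).

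We have $d\hat r=(\dot r_+-\zeta)\,dt+\gamma_1dB$. Let $\alpha$ be $(\dot r_+-\zeta)/\gamma_1$ truncated at $\pm M$, and let it be zero when the bump is not regular. By (3.8), the admissible process $X$ with this drift satisfies $\hat r=\gamma_1X$ with overwhelming probability.

For $t\ge T_0$, we have $\sigma Z=w_0\zeta+\sigma Z^\circ+O(\varepsilon^\infty)$ on the window, which contains $[\hat r-R,\hat r+R]$. Hence $q_0^+=\zeta+G(g)$, where now $Y=Z^\circ(\hat r+\cdot,t)$ and

$$
g(s)=(w_0-p_+)(s+\zeta)-\tfrac k2(s+\zeta)^2+O(e_0). \tag{3.10}
$$

This function lies in $\mathcal Q(\eta,n)$, now with $\eta=\Lambda^K\delta_0$ and $n=\varepsilon^{-1/10}$.

Let $\bar b(x,t)$ be $G(0)$ computed with $Y=Z^\circ(x+\cdot,t)$. We claim that

$$
|\xi_+-\zeta-\bar b(\hat r,t)|\le\mathcal E(\hat r,t), \tag{3.11}
$$

where $\mathcal E$ is a bounded field, measurable with respect to $\mathcal V$, such that for each fixed $(x,t)$

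$$
\|\mathcal E(x,t)\|_1\preceq\varepsilon^{1/10}\delta_0^2,\qquad \|\mathcal E(x,t)\|_2\preceq\delta_0^2. \tag{3.12}
$$

In case (L), $|G(g)-G(0)|$ is at most the measure of

$$
\{|s|\le R:\ |\sigma Z^\circ(x+s,t)-w_0s|\le2\eta\sigma\}.
$$

This measure is at most $2R$ and has mean $O(R\eta)$, so its $L^2$ norm is $O(R\eta^{1/2})$. Since $\xi_+-q_0^+=O(\sigma^2)$ and $\sigma\lesssim\varepsilon^{3/2}$, the claim follows.

In case (S), the terms involving $\zeta$ in (3.10) are $\preceq\delta_0\gamma$. Also $\sigma^2\operatorname{Var}Z^\circ=\sigma^2/2+O(\gamma^2)$. So (3.1) gives $\xi_+-\zeta=\tilde G(g)+O(\varepsilon^{1/3}\delta_0^2)$. The claim now follows from Lemma 3.2, because

$$
n^{3/2}\eta^{3/4}\gamma+\eta\sigma/n\preceq\varepsilon^{-3/20}\delta_0^{3/4}\varepsilon^{3/2}+\varepsilon^{11/10}\delta_0\lesssim\varepsilon^{1/10}\delta_0^2.
$$

*Step 3: the mean.* In the definition of $\bar b$ we may take $H(0)=1/2$. For each $(x,t)$ the change vanishes almost surely, so it can be added to $\mathcal E$. Let $b(x,t)$ be $\bar b(\gamma_1x,t)/\gamma_1$ truncated at $\pm M$. With space measured in units of $\gamma_1$, this field has the form and the symmetry required in Lemma 3.3.

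To check (3.6), let $|x|\le\Lambda^{60}\gamma_1$. In case (L), the bound (2.2) for $Z^\circ$ gives $\bar b(x,t)-\bar b(0,t)\preceq\sigma(\sigma/\ell)^{2/5}$. In case (S), with overwhelming probability $\bar b(x,t)=\tilde G(g)+O(\varepsilon^\infty)$, where $g\equiv w_0x$ and $Y=Z^\circ(\cdot,t)$. Then (3.5) applies with the negligible value $\eta=\Lambda^K\gamma/\sigma$. So (3.6) holds in both cases.

Since $|\xi_+-\zeta|\le M\gamma_1$, inequality (3.11) remains true with $\gamma_1b(X_t,t)$ in place of $\bar b(\hat r,t)$. Together with (3.3), this gives

$$
\gamma_1|\alpha_t-b(X_t,t)|\le\mathcal E(\gamma_1X_t,t)+K\delta_0^2\qquad(t\ge T_0).
$$

By Lemma 3.3(a) and (3.12), the right side has $L^2$ norm $\preceq\delta_0^2$. Lemma 3.3(b) then gives $\gamma_1|\mathbb Eb(X_t,t)|\le\rho\delta_0^2$ for $t\ge T$. Finally, $\mathbb E\zeta_t=0$, and $\mathbb E\mathcal E(\gamma_1X_t,t)\preceq\varepsilon^{1/10}\delta_0^2$ by Lemma 3.3(a). Taking expectations in the truncated form of (3.11) completes the proof. ∎

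### 3.3. Amplitude equation for the bump width

We now sum these estimates over blocks of time. We use the martingale central limit theorem [6, Theorem 7.1.4] in the following form. Suppose an array of martingale differences is bounded by a deterministic $o(1)$, and the conditional variances up to each time $\tau$ sum to $D\tau+o(1)$. Then the partial sums converge in law to $\sqrt D\,B$ in the Skorokhod space.

Put $a(\tau)=y(\tau/\varepsilon)/\varepsilon$.

**Proposition 3.5.** *On an extension of the probability space there are a process $\mathcal M_\varepsilon$, converging in law to $\sqrt D\,B$, and an event $\mathcal G'\subset\mathcal G$ of overwhelming probability with the following properties. On $\mathcal G'$ we have $\sup_{\tau\le\Lambda^2}|\mathcal M_\varepsilon(\tau)|\preceq1$, and for $\tau\le\min(\varepsilon t_*,\Lambda^2)$,*

$$
a(\tau)=A_0-\int_0^\tau\big[m+\kappa a^2+o(1)(1+a^2)\big]\,d\tau'+\mathcal M_\varepsilon(\tau)+o(1). \tag{3.13}
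$$

*Both $o(1)$ terms have deterministic bounds, uniform in time.*

*Proof.* Put $T'=\Lambda^{50}$ and $t_n=nT'$. Take independent symmetric signs $\iota_n$, independent of everything else. Let $\mathcal H_n$ be generated by $\mathcal F_{t_n-T}$ and the signs $\iota_j$ with $j<n$.

Let $n\ge1$. If $t_n-T$ is an averaging time, let $J_n$ and $J_n'$ be the integrals of $\xi(t)-\mathbb E[\xi(t)\mid\mathcal H_n]$ over $[t_n,t_{n+1}-T]$ and $[t_{n+1}-T,t_{n+1}]$, respectively. Otherwise put $J_n=\iota_n\gamma\sqrt{\Gamma T'}$ and $J_n'=0$. Define

$$
\mathcal M_\varepsilon(\tau)=\frac1\varepsilon\sum_{n\ge1,\ t_{n+1}\le\tau/\varepsilon}(J_n+J_n').
$$

The variable $J_n$ is $\mathcal H_{n+1}$-measurable and centered given $\mathcal H_n$. By Lemmas 3.1 and 3.4,

$$
|J_n|\preceq\gamma,\qquad \mathbb E[J_n^2\mid\mathcal H_n]=\gamma^2T'(\Gamma+o(1)).
$$

The $J_n'$ with even $n$ form a martingale difference sequence, and so do those with odd $n$. They satisfy $|J_n'|\lesssim\Lambda^2\gamma T$. By Doob's inequality, their maximal contribution to $\mathcal M_\varepsilon$ on $[0,\tau]$ has mean square $O(\tau\Lambda^4T^2/T')=O(\tau\Lambda^{-6})$.

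The martingale central limit theorem now gives the convergence of $\mathcal M_\varepsilon$. Azuma's inequality gives $\sup_{\tau\le\Lambda^2}|\mathcal M_\varepsilon|\preceq1$ with overwhelming probability. Let $\mathcal G'$ be the part of $\mathcal G$ on which this bound holds and $\mathbb P(\mathcal G^c\mid\mathcal F_{t_n-T})\le\mathbb P(\mathcal G^c)^{1/2}$ for all $n$. By Doob's inequality, $\mathcal G'$ has overwhelming probability.

By (3.3) and (1.3),

$$
\dot y=\xi-m\varepsilon^2-\kappa y^2+o(\delta^2)+O(\varepsilon^2e^{-2t}).
$$

On $\mathcal G'$, consider a block $[t_n,t_{n+1}]$ that begins before $\min(t_*,\Lambda^2/\varepsilon)$. If $t_n-T$ is an averaging time, the conditional mean removed from $\xi$ is $o(\delta^2)$ by Lemma 3.4. If it is not, then $\delta^2\gtrsim\Lambda^3\gamma$ on the block, so both $\xi$ and $J_n/T'$ are $o(\delta^2)$. The initial block and the last incomplete block add errors $\preceq\gamma+e_0=o(\varepsilon)$. Integrating and dividing by $\varepsilon$ gives (3.13). ∎

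The bounds on increments and conditional variances in this proof are deterministic. The convergence to Brownian motion therefore also holds for the increments of $\mathcal M_\varepsilon$ made of blocks with index at least $n$, conditionally on $\mathcal H_n$, uniformly in $n$ and in the conditioning.

### 3.4. Extinction times

We state the result in terms of the original field. Define

$$
A_\varepsilon(\tau)=\frac{w_0}{2\varepsilon}\Big(\big|\{x:u(x,\tau/\varepsilon)\ge\theta\}\big|-x_0\Big),\qquad t_{\rm ext}=\inf\{t:\max_xu(x,t)<\theta\}.
$$

Let $A$ solve (1.4), and let $\tau_\infty\in(0,\infty]$ be the time at which it reaches $-\infty$.

**Theorem 3.6.** *Let $w\in C^3(\Omega)$ be even and satisfy (i)–(iii). Assume (1.3) and one of (F), (L), (S), with $\ell$ bounded below by a power of $\varepsilon$. For each $\varepsilon$, let $u$ be any solution of (1.1)–(1.2).*

(a) *Along any sequence $\varepsilon\to0$, the solutions and $A$ can be realized on one probability space so that, in probability, $A_\varepsilon\to A$ uniformly on compact subsets of $[0,\tau_\infty)$ and*

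$$
\varepsilon t_{\rm ext}\to\tau_\infty\quad\text{in }[0,\infty].
$$

(b) *Suppose that $D>0$ or $m>0$. Then, for all $N\ge2$ and $j>0$,*

$$
\mathbb E\big[(\varepsilon\min(t_{\rm ext},\varepsilon^{-N}))^j\big]\to\mathbb E[\tau_\infty^j]<\infty.
$$

*Moreover, with overwhelming probability $u<\theta$ everywhere throughout $[t_{\rm ext}+K\varepsilon^{-1/2},\varepsilon^{-N}]$.*

*Proof.* Work on $\mathcal G'$. Write (3.13) as $a=\bar a+\mathcal M_\varepsilon+o(1)$, where $\bar a$ is the sum of $A_0$ and the integral term. On an interval where $|\mathcal M_\varepsilon|\le Q$,

$$
\frac{d\bar a}{d\tau}\le-\frac\kappa2\bar a^2\qquad\text{whenever }|\bar a|\ge K(1+Q). \tag{3.14}
$$

Taking $Q$ to be a power of $\Lambda$, we see that $a$ cannot reach $+y_*/\varepsilon$ before time $\Lambda^2$. Lemmas 2.2 and 2.3 now give

$$
t_*\le t_{\rm ext}\le t_*+K\varepsilon^{-1/2}\qquad\text{if }\varepsilon t_*\le\Lambda^2, \tag{3.15}
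$$

and $\varepsilon t_{\rm ext}\ge\Lambda^2$ otherwise. In the range of (3.13), we also have $A_\varepsilon-a=w_0(q_0^++q_0^-)/(2\varepsilon)=o(1)$ by (3.4).

(a) By Skorokhod's representation we may assume that $\mathcal M_\varepsilon\to\sqrt D\,B$ locally uniformly, almost surely. The solutions are realized on the same space using their conditional laws given $\mathcal M_\varepsilon$. It suffices to prove almost sure convergence along subsequences for which $\mathcal G'$ almost surely holds eventually.

Gronwall's inequality, applied until $|a-A|$ first reaches $1$, gives $a\to A$ uniformly on compact subsets of $[0,\tau_\infty)$. In particular, $\liminf\varepsilon t_*\ge\tau_\infty$.

If $\tau_\infty<\infty$, choose $\tau_1<\tau_\infty$ so close to $\tau_\infty$ that eventually $\bar a(\tau_1)\le-Q'$. Here $Q'$ is any number that is sufficiently large compared with $1+\sup_{[0,\tau_\infty+1]}|\sqrt D\,B|$. By (3.14), equation (3.13) cannot remain valid beyond $\tau_1+2/(\kappa Q')$. Letting $Q'\to\infty$ gives $\limsup\varepsilon t_*\le\tau_\infty$. With (3.15), this proves (a).

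(b) Choose $\lambda\ge0$ with $m+\lambda>0$, taking $\lambda=0$ if $D=0$. Put

$$
c_4=\tfrac14\min(m+\lambda,\kappa),\qquad \bar\tau=\pi/c_4,\qquad \tau_i=i(\bar\tau+1).
$$

For $i\ge1$, let $E_i$ be the event that

$$
|\mathcal M_\varepsilon(\tau_i+s)-\mathcal M_\varepsilon(\tau_i)+\lambda s|<\tfrac14\qquad\text{for }0\le s\le\bar\tau.
$$

The corresponding event for $\sqrt D\,B$ has positive probability. By the remark after Proposition 3.5, the conditional probability of $E_i$ given the outcomes of $E_1,\dots,E_{i-1}$ is bounded below, uniformly in $i$ and small $\varepsilon$.

On $E_i$, and while (3.13) holds, the function $\tilde a(s)=\bar a(\tau_i+s)+\mathcal M_\varepsilon(\tau_i)-\lambda s$ is within $1/2$ of $a(\tau_i+s)$. It therefore satisfies $\tilde a'\le-c_4(1+\tilde a^2)$. This cannot hold on all of $[0,\bar\tau]$, since $\arctan\tilde a$ would fall by at least $\pi$. Thus $\varepsilon t_*\le\tau_i+\bar\tau$ on $E_i\cap\mathcal G'$, provided $\tau_i+\bar\tau\le\Lambda^2$. With (3.15) we obtain

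$$
\mathbb P(\varepsilon t_{\rm ext}\ge\tau)\le Ke^{-\tau/K}+O(\varepsilon^\infty)\qquad\text{for }\tau\le\Lambda^2.
$$

At $\tau=\Lambda^2$ the right side is $O(\varepsilon^\infty)$. So all moments of $\varepsilon\min(t_{\rm ext},\varepsilon^{-N})$ are bounded, and they converge by (a). The last assertion follows from Lemma 2.3. ∎

When $D>0$, the classical first passage formula [8] gives the limiting mean lifetime,

$$
\mathbb E\tau_\infty=\frac2D\int_{-\infty}^{A_0}\int_x^\infty e^{2[V(x)-V(z)]/D}\,dz\,dx,\qquad V(x)=mx+\frac{\kappa x^3}3.
$$

When $D=0<m$, direct integration gives $\tau_\infty=(m\kappa)^{-1/2}\big[\pi/2+\arctan(A_0\sqrt{\kappa/m})\big]$.

To illustrate the role of the correlation length, take $\theta=\theta_c$, $u(\cdot,0)=U_c$ and $\ell=\sigma^\beta$. Theorem 3.6 then gives the following regimes, with $\Gamma$ as in (1.5).

| Exponent | Lifetime scale $1/\varepsilon$ | $m$ | $D$ |
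|---|---|---|---|
| $0<\beta<1$ | $\sigma^{-2/3}$ | $0$ | $1/2$ |
| $1<\beta<2$ | $\sigma^{-(1+\beta)/3}$ | $0$ | $\Gamma$ |
| $\beta=2$ | $\sigma^{-1}$ | $\kappa/4$ | $\Gamma$ |
| $\beta>2$ | $\sigma^{-1}$ | $\kappa/4$ | $0$ |

In the last row, $\sigma t_{\rm ext}\to\pi/\kappa$ in probability. The bump would persist without noise, yet noise destroys it at an asymptotically deterministic time.

## 4. Discussion

We have proved that a nearly critical bump follows a quadratic amplitude equation and dies when that equation blows up. For fixed covariances this justifies the form of the equation in [12], with two corrections. First, noise enters the limit when $\sigma$ is of order $\varepsilon^{3/2}$. The scaling $\sigma=\varepsilon^{5/2}$ stated there gives $D=0$. Second, with the same normalization of the amplitude, the quadratic coefficient is $2|w'(x_0)|/w(0)^2$, twice the value given there. This can be checked directly for $w(x)=\cos x$. Without noise, the solution $u=P(t)\cos x$ satisfies $\dot P=-P+2\sqrt{1-\theta^2/P^2}$. Substituting $P=\sqrt2(1+\varepsilon A)$ and $\theta=1+\mu\varepsilon^2$ gives $dA/d\tau=-\mu-2A^2+O(\varepsilon)$.

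For short correlations, projection onto the adjoint null vector fails. It samples the noise at two points and predicts a diffusion coefficient of order $\sigma^2$, whereas the true order is $\sigma\ell$. It also misses the displacement of the saddle-node to

$$
\theta_c-\frac{|w'(x_0)|}{2w(0)^2}\,\sigma^2,
$$

which affects the limit whenever $\nu>0$. Shifts caused by additive noise have been found for Turing bifurcations [10] and in amplitude equations for stochastic PDEs [3]. In mean-field networks, independent noise is known to smooth the firing rate and thereby move bifurcations [2, 20]. The shift found here has that same origin. Theorem 3.6 determines its size for the bump and shows how it competes with the fluctuations that remain at a positive correlation length.

Some questions remain open. We have not treated the crossover in which $\ell$ and $\sigma$ are within logarithmic factors of each other. There the edge moves through a correlation length in roughly one correlation time, and our verification of (3.6) breaks down. The moments in Theorem 3.6(b) are truncated at an arbitrary polynomial time, because our hypotheses do not exclude other attractors that could trap the field after an extremely rare excursion. Removing the truncation would require information about the global dynamics. Finally, it would be interesting to treat planar bumps, whose edges average the noise along their length as well as across their width.
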